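# Sharp limits on structural functional non-identifiability in differential equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown function in a partially observed differential equation model can be non-identifiable even when nothing else is unknown. We ask how many free constants such an ambiguity can contain. Consider an analytic model with $h\ge1$ unobserved states, $m$ unknown parameters, and one unknown analytic function of $d$ state variables. Assume that the function affects the output to first order and that no non-constant function of its arguments is conserved. If $d\le4$, or if the velocities of the arguments at some point span $\mathbb R^d$, we prove that an analytic family of indistinguishable choices has dimension at most $m+K(h,d)$. Here $K(h,d)$ counts the sequences in $\{0,\dots,h-1\}^d$ whose neighbouring entries sum to less than $h$. Polynomial models attain this bound for all $h$, $d$ and $m$, and $K(2,d)$ is a Fibonacci number. Without the spanning condition, the formula fails at $d=5$, where we show that the exact maximum is given by a representation of the exceptional Lie algebra $G_2$. For larger $d$, we determine the maximum to within a factor $(2e)^d$. We also give a locally identifiable polynomial model in which a generic function is indistinguishable from infinitely many others.

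**Keywords:** structural identifiability, functional identifiability, universal differential equations, zero dynamics, nilpotent approximation

**MSC codes:** 34A55, 93B30, 53C17

## 1 Introduction

Structural identifiability analysis establishes which parts of a model could be recovered from perfect data [3]. In the classical setting the unknowns are $m$ scalar parameters, so a family of indistinguishable choices has dimension at most $m$. Hybrid approaches, such as universal differential equations [4], also treat entire functions as unknown. Counting the unknowns then places no limit on the ambiguity.

Loman, Browning and Baker [1] recently developed structural identifiability for unknown functions in ordinary differential equation (ODE) models, and later for unknown observation maps [2]. One of their findings is *intrinsic* non-identifiability, in which a change in the function is concealed by the unobserved states alone. Their two examples are a rescaling and a translation of the function's argument [1, Propositions 5.2 and 6.2]. Each has one free constant. Since every free constant must be fixed by some further measurement, it is important to know how many there can be.

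We make four contributions, all for analytic models and functions. The bounds assume that the function reaches the output and that its arguments carry no conserved quantity. First, we bound the number of free constants independently of the number of observed states and the form of the equations. Second, we find the exact maximum whenever the velocities of the arguments span the argument space. With only two unobserved states, it already grows exponentially in the number of arguments. Third, we find the exact maximum without the spanning condition for functions of up to five variables. Fourth, we show that locally identifiable rational models can have infinitely many indistinguishable functions, contrary to a footnote to Definition 2.1 of [1].

We know of no earlier bounds of this kind in the identifiability literature. Our proofs reduce the problem to functions that satisfy a linear ODE along each curve of a family. Antonelli and Le Donne [5] proved that, on a connected Lie group, the functions that are polynomial of bounded degree along generating directions form a finite-dimensional space. Grigoriev's bound for general linear systems [6] is doubly exponential in the number of variables. The number $K(h,d)$ is the dimension of an algebra associated with the curve $(1,s,\dots,s^{d-1})$ and with Gordon's partition identities; see Feigin and Frenkel [7] and Feigin and Loktev [8, Theorem 2]. We show that this one curve is the worst case among all the nonlinear models with spanning velocities, and we identify the first exception when spanning is dropped.

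## 2 The dimension of non-identifiability: definition and scope

Consider the model
$$\dot X=F(X,f(U),p),\qquad X=(U,Z)\in\Omega\times\Omega'\subseteq\mathbb R^d\times\mathbb R^{n-d}.\tag{2.1}$$
Here $\Omega$ and $\Omega'$ are *boxes*, meaning products of open intervals, and $1\le d\le n$. The known function $F$ and the unknown function $f:\Omega\to\mathbb R$ are real analytic, and $p\in\mathbb R^m$ is unknown. The value $f(U)$ may enter nonlinearly and in several equations. The output $Y$ consists of all but $h$ of the state variables, where $h\ge1$. Each argument of $f$ may be observed or unobserved.

Following [2], two choices of $(f,p)$ are *indistinguishable* if they generate the same set of outputs as the initial state ranges over $\Omega\times\Omega'$. Our upper bounds use only the germs of these outputs at $t=0$. In our examples, the outputs agree for all time.

**Definition 2.1.** An *indistinguishable family of dimension $N$* through $(f,p)$ is a family $(f_\theta,p_\theta)$, with $\theta$ in a ball about $0\in\mathbb R^N$, such that:

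- $f_\theta(u)$ and $p_\theta$ are analytic in $(\theta,u)$, and $(f_0,p_0)=(f,p)$;
- every member is indistinguishable from $(f,p)$;
- the $N$ derivatives $\partial_{\theta_i}(f_\theta,p_\theta)|_{\theta=0}$ are linearly independent.

The *non-identifiability dimension* $\nu=\nu(f,p)$ is the supremum of such $N$.

Fix $(f,p)$. Let $D$ be the vector field in Equation (2.1), and let $B=\partial F/\partial f$ be its derivative with respect to the value of $f$. Vector fields act on functions by differentiation. Write $v(u,z)$ for the value of $\dot U$ at the state $(u,z)$. We make two assumptions.

**(A1)** *The function reaches the output:* $BD^jY_i\not\equiv0$ for some observed variable $Y_i$ and some $j\ge0$.

**(A2)** *The arguments carry no conserved quantity:* if $I(U)$ is a quotient of analytic functions on $\Omega$ and $DI=0$, then $I$ is constant.

Without (A1), the function could be disconnected from the output. Section 5.1 shows that (A2) is also needed. We will sometimes use a further condition, which implies (A2).

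**(S)** *The velocities span:* for some $u\in\Omega$, the vectors $v(u,z)$, $z\in\Omega'$, span $\mathbb R^d$.

By analyticity, (S) then holds on a dense open set of $u$. Finally, define
$$K(h,d)=\#\{a\in\{0,\dots,h-1\}^d:\ a_i+a_{i+1}\le h-1\text{ for }1\le i<d\}.$$
In particular, $K(h,1)=h$ and $K(2,d)=\mathrm{Fib}_{d+2}$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

Section 3 states the upper bounds, and Section 4 constructs the extremal models. Section 5 describes two forms of ambiguity that the bounds do not control. Section 6 gives applications.

## 3 Upper bounds for general classes of models

Throughout this section, $(f,p)$ is any choice satisfying (A1) and (A2). No genericity is required. Proofs are given in Appendix A.

### 3.1 Models with any number of arguments

**Proposition 3.1.** *Under (A1) and (A2), $\nu\le m+\binom{dh}{d}$.*

The reason is that the unobserved initial values can conceal only an $h$-dimensional space of signals along a typical trajectory. A concealed perturbation of $f$ therefore solves a linear ODE of order $h$ along trajectories, and trajectories that cross in argument space impose compatibility conditions.

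This bound is not optimal in general, but its loss is independent of $h$. Counting the sequences with all $a_i\le(h-1)/2$ gives $K(h,d)\ge(h/2)^d$, and so
$$\binom{dh}{d}\le(eh)^d\le(2e)^dK(h,d).\tag{3.1}$$

### 3.2 Models with spanning velocities

**Proposition 3.2.** *Under (A1) and (S), $\nu\le m+K(h,d)$. For every $h,d\ge1$ and $m\ge0$, some polynomial model satisfying (A1) and (S) attains this bound at every $(f,p)$.*

The proof uses the fact that the velocities at a point form a connected analytic family. Such a family imposes more conditions than $d$ separate directions would.

### 3.3 Functions of at most five variables

Condition (S) can fail in sparse models, for example when two arguments have rates that depend only on the arguments. For small $d$ it can be removed. Define
$$K^*(h)=\frac{h(h+1)(2h+1)(3h+1)(3h+2)}{120}.$$

**Proposition 3.3.** *Among all models satisfying (A1) and (A2), the largest value of $\nu$ is*

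1. *$m+K(h,d)$ if $d\le4$;*
2. *$m+K^*(h)$ if $d=5$.*

*Each value is attained by a polynomial model at every $(f,p)$. Moreover, $K^*(h)>K(h,5)$ for all $h\ge2$.*

The first few maxima of $\nu-m$ are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$, with (S) | $d=5$, in general |
|---|---|---|---|---|---|---|
| $h=1$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $h=2$ | 2 | 3 | 5 | 8 | 13 | 14 |
| $h=3$ | 3 | 6 | 14 | 31 | 70 | 77 |
| $h=4$ | 4 | 10 | 30 | 85 | 246 | 273 |

## 4 Models attaining the bounds

Both extremal models describe a reporter $R$ that is produced at an unknown rate against a drifting background:
$$\begin{aligned}
\dot U&=v(U,S),\qquad \dot S=0,\qquad \dot R=f(U)+\sum_{j=1}^mp_jU_1^j+H_1,\\
\dot H_1&=H_2,\quad\dots,\quad\dot H_{h-1}=H_h,\qquad\dot H_h=0.
\end{aligned}\tag{4.1}$$
There are $d+h+2$ states, of which only $H_1,\dots,H_h$ are unobserved. Assumption (A1) holds because $BR=1$.

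Let $P_v$ be the space of analytic functions $\delta$ for which $\delta(U(t))$ is a polynomial of degree less than $h$ along every solution. The background $H_1(t)$ is an arbitrary polynomial of degree less than $h$. Hence two choices are indistinguishable exactly when their functions $f(u)+\sum_jp_ju_1^j$ differ by an element of $P_v$. At every $(f,p)$, therefore,
$$\nu=m+\dim P_v.\tag{4.2}$$

### 4.1 A model with Hankel non-identifiability

Take
$$\dot U_i=S^{i-1},\qquad i=1,\dots,d.\tag{4.3}$$
Condition (S) holds by the Vandermonde determinant. By a *Hankel minor* we mean either $1$ or a maximal minor of a $j\times(d+1-j)$ matrix with entries $u_{a+b-1}$, where $1\le j\le(d+1)/2$. Products of these minors were studied by Conca [9].

**Proposition 4.1.** *For Equation (4.3), $P_v$ contains every product of $h-1$ Hankel minors. In particular, $\dim P_v\ge K(h,d)$.*

*Proof.* Along a solution, each Hankel matrix changes by $t$ times the rank-one matrix $(S^{a-1}S^{b-1})$. Its minors are therefore affine in $t$, which proves the first claim.

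Use the lexicographic order with $u_1>\dots>u_d$. The minor with columns $b_1<\dots<b_j$ has leading monomial $u_{b_1}u_{b_2+1}\cdots u_{b_j+j-1}$. Every squarefree monomial without neighbouring indices arises in this way.

Given a sequence $a$ counted by $K(h,d)$, define
$$I_l=\{i\text{ odd}:l\le a_i\}\cup\{i\text{ even}:l\ge h-a_i\},\qquad l=1,\dots,h-1.$$
No $I_l$ contains neighbouring indices, and each $i$ belongs to exactly $a_i$ of these sets. Thus $u_1^{a_1}\cdots u_d^{a_d}$ is the leading monomial of a product of $h-1$ minors. Products with distinct leading monomials are linearly independent. ∎

By Proposition 3.2, these products span all of $P_v$. For example, with $h=2$, $d=3$ and $m=0$, the functions indistinguishable from $f$ are exactly
$$f+c_0+c_1u_1+c_2u_2+c_3u_3+c_4(u_1u_3-u_2^2).$$

### 4.2 An exceptional model with five arguments

Now take
$$\dot U_i=S^{i-1}\quad(i=1,\dots,4),\qquad\dot U_5=S^3U_1-3S^2U_2.\tag{4.4}$$
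For $S=s$, this vector field is $v(s)=e_0+se_1+s^2e_2+s^3e_3$, where
$$e_0=\partial_1,\quad e_1=\partial_2,\quad e_2=\partial_3-3u_2\partial_5,\quad e_3=\partial_4+u_1\partial_5.$$
With $c=\partial_5$, the only non-zero brackets are
$$[e_0,e_3]=c,\qquad[e_1,e_2]=-3c.\tag{4.5}$$
A conserved quantity is annihilated by every $e_i$, and hence by $c$. So (A2) holds, although (S) does not. The five fields span the Lie algebra $\mathfrak n$ of left-invariant fields for the group law
$$u*u'=u+u'+(0,0,0,0,\,u_1u_4'-3u_2u_3').$$
The link between this geometry and $G_2$ goes back to Cartan and Engel [10].

**Proposition 4.2.** *For Equation (4.4), $\dim P_v=K^*(h)$.*

*Proof.* In the split real Lie algebra of type $G_2$, let $\alpha$ and $\beta$ be the short and long simple roots, with negative root vectors $y_\alpha$ and $y_\beta$. The positive roots are $\alpha$, the four roots $\beta+i\alpha$ with $0\le i\le3$, and $2\beta+3\alpha$.

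Put $e_i=(\operatorname{ad}y_\alpha)^iy_\beta/i!$ and $c=[e_0,e_3]\ne0$. The list of roots shows that $c$ commutes with each $e_i$, and that $[e_i,e_j]=0$ unless $i+j=3$. Applying $\operatorname{ad}y_\alpha$ to $[e_0,e_2]=0$ gives $[e_1,e_2]=-3c$. We may therefore identify the sum of the negative root spaces with $\mathfrak n_-=\mathfrak n\oplus\mathbb Ry_\alpha$. Under this identification,
$$v(s)=\exp(s\operatorname{ad}y_\alpha)\,y_\beta.$$

Let $L$ be the irreducible module whose highest weight takes the values $0$ and $h-1$ on the coroots of $\alpha$ and $\beta$, respectively. Write $\mathcal U$ for the enveloping algebra. The standard presentation of $L$ and Weyl's dimension formula [11, §§21.4 and 24.3] give
$$L\cong\mathcal U(\mathfrak n_-)\big/\big(\mathcal U(\mathfrak n_-)y_\alpha+\mathcal U(\mathfrak n_-)y_\beta^h\big),\qquad\dim L=K^*(h).\tag{4.6}$$

Let $b$ be the highest weight vector. Since $y_\alpha b=0$, we have $\mathcal U(\mathfrak n)b=L$ and $v(s)^hb=e^{sy_\alpha}y_\beta^hb=0$. For $\ell\in L^*$, the function $u\mapsto\ell(u\cdot b)$ on the group is thus annihilated by every $v(s)^h$, and it is non-zero when $\ell\ne0$. Hence $\dim P_v\ge\dim L$.

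Conversely, the pairing $(Q,\delta)\mapsto(Q\delta)(0)$ embeds $P_v$ in the dual of
$$M=\mathcal U(\mathfrak n)\Big/\sum_s\mathcal U(\mathfrak n)v(s)^h.$$
The derivation $\operatorname{ad}y_\alpha$ sends $v(s)^h$ to its $s$-derivative, so it preserves this left ideal. Thus $M$ is an $\mathfrak n_-$-module. It is generated by the class of $1$, which is annihilated by $y_\alpha$ and by $y_\beta^h=v(0)^h$. By Equation (4.6), $\dim M\le\dim L$. ∎

## 5 Forms of non-identifiability outside the bounds

### 5.1 Conserved quantities

For a known integer $k\ge1$, consider
$$\dot U_1=U_1,\qquad\dot U_2=U_2,\qquad\dot H=kH,\qquad\dot R=f(U_1,U_2)+H,$$
with only $H$ unobserved. Along a solution, any homogeneous polynomial of degree $k$ in $U$ is a multiple of $e^{kt}$. Adding it to $f$ can therefore be offset by changing $H(0)$. Hence $\nu\ge k+1$, although $h=1$, $d=2$ and $m=0$. Here (A2) fails because $U_1/U_2$ is conserved.

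### 5.2 Local identifiability with infinitely many alternatives

The dimension $\nu$ does not count isolated alternatives. In [1], a function is called locally identifiable if it is isolated, in the supremum norm, among the functions giving the same outputs. A footnote there states that the alternatives are then finite in number if the right-hand side is rational. Consider, however, the model
$$\dot U=1-U,\qquad\dot H_1=-H_2H_1,\qquad\dot H_2=0,\qquad\dot R=(1-U)\big(1+Uf(U)\big)H_1$$
on $\mathbb R^4$, with $U$ and $R$ observed.

**Proposition 5.1.** *Let $f$ be analytic on $\mathbb R$ with $f(1)\ne-1$. The analytic functions indistinguishable from $f$ are exactly*
$$f_k(u)=\frac{(1-u)^k\big(1+uf(u)\big)-1}{u},\qquad k=0,1,2,\dots$$
*Since $f_k(0)=f(0)-k$, there are infinitely many of them, and $f$ is locally identifiable among analytic functions.*

*Proof.* Put $g(u)=1+uf(u)$. The outputs are described by
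$$1-U(t)=(1-U(0))e^{-t},\qquad\dot R=ae^{-bt}(1-U)g(U),$$
with $a,b\in\mathbb R$ arbitrary. If $U(0)=1$, the output does not depend on $f$. Otherwise, multiplying $g$ by $(1-u)^k$ amounts to a bijective change of $(a,b)$. So every $f_k$ is indistinguishable from $f$.

Conversely, let $\tilde g$ correspond to an indistinguishable function. Matching its output from $U(0)=0$, $H_1(0)=1$, $H_2(0)=0$ gives $\tilde g(u)=a(1-u)^bg(u)$ for some $a$ and $b$. By analyticity, this holds for all $u<1$. Setting $u=0$ gives $a=1$. Since $g(1)\ne0$ and $\tilde g$ is analytic at $1$, the exponent $b$ is a non-negative integer. ∎

## 6 Applications

### 6.1 Functions of one variable

When $d=1$, both (A2) and (S) say only that $\dot U\not\equiv0$. Any such model satisfying (A1) has $\nu\le m+h$. In particular, with one unobserved state and no unknown parameters, at most one constant can be free. The scaling family of [1, Proposition 5.2] is thus as large as possible.

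### 6.2 Known initial conditions and calibration

In the two-parameter mutual activation model of [1, Section 4.2], knowledge of the initial state restores identifiability. In [2, Section 3.2.1], one calibration value does so. For functions of several variables, far more information can be needed.

**Proposition 6.1.** *Take the model of Section 4.1 with $m=0$. Suppose that, in addition to all its outputs, we know the full initial state in $k$ experiments and the value of $f$ at $l$ points. Then a family of dimension at least $K(h,d)-hk-l$ remains consistent with this information.*

*Proof.* Along each of the $k$ trajectories, an element $\delta\in P_v$ is a polynomial of degree less than $h$. Requiring it to vanish along these trajectories and at the $l$ points imposes at most $hk+l$ linear conditions. For every such $\delta$, the function $f+\delta$ reproduces all the information. ∎

With two unobserved states and no calibration values, at least $\mathrm{Fib}_{d+2}/2$ experiments with known initial state are therefore required, however they are chosen.

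### 6.3 Growth with the size of the model

**Proposition 6.2.** *Among $n$-state models satisfying (A1) and (A2), with no unknown parameters, the largest value of $\nu$ is $n^{(1+o(1))n}$.*

*Proof.* Proposition 3.1 and Equation (3.1) give $\nu\le(en)^n$. For the lower bound, take $h=\lfloor n/\log n\rfloor$ and $d=n-h-2$ in Section 4.1. Then $\log\nu\ge d\log(h/2)=(1-o(1))n\log n$. ∎

## 7 Discussion

Under (A1) and (A2), finitely many unobserved states conceal only finitely many constants of an unknown function. For a rate law in one variable, each unobserved state accounts for at most one constant. For a function of $d$ variables, the worst case grows as the $d$th power of the number of unobserved states. Limiting the arguments of a learnt term therefore limits its structural ambiguity, however flexible the approximator.

The results concern analytic families on a connected state space, and they do not control isolated alternatives. We have also not found the exact maximum when $d\ge6$, $h\ge2$ and (S) is not assumed. It lies between $m+K(h,d)$ and $m+\binom{dh}{d}$. It would be interesting to know whether $d=5$ is the only number of arguments for which the lower value can be exceeded.

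## Appendix A Proofs

The lower bounds in Propositions 3.2 and 3.3 follow from Equation (4.2) and Propositions 4.1 and 4.2. Here we prove the upper bounds.

### A.1 Reduction to linear equations along curves

**Lemma A.1.** *Assume (A1) and (A2), and take an indistinguishable family of dimension $N>m$. Then, for some $1\le d'\le d$, there are an analytic family of vector fields $V_\zeta$ near $0\in\mathbb R^{d'}$, with $\zeta$ in a box, and a finite-dimensional space $W$ of analytic functions near $0$, with the following properties.*

1. *We have $\dim W\ge N-m$, and there are analytic coefficients $a_j$ such that*
$$V_\zeta^h\delta+\sum_{j<h}a_j(u,\zeta)V_\zeta^j\delta=0\qquad\text{for all }\delta\in W\text{ and all }\zeta.\tag{A.1}$$
2. *For each $k$, the brackets of the $V_\zeta$ of length at most $k$ span a distribution of constant rank. This rank is $d'$ for large $k$.*
3. *Under (S), $d'=d$ and the vectors $V_\zeta(0)$ span $\mathbb R^d$.*

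*Proof.* Let $W$ consist of the derivatives of $f_\theta$ at $\theta=0$ in the directions along which the derivative of $p_\theta$ vanishes. Then $\dim W\ge N-m$.

*Step 1: each perturbation is concealed to first order.* Let $\Psi_k(\theta,x)$ list the derivatives of order at most $k$, at $t=0$, of the output from the initial state $x$. Let $\rho$ be the largest rank of $\partial_x\Psi_k(0,x)$. By indistinguishability, $\Psi_k$ and $\Psi_k(0,\cdot)$ have the same image.

If $\Psi_k$ had rank greater than $\rho$ somewhere, then some $\rho+1$ of its components would have an image with non-empty interior. By Sard's theorem, the image of the same components at $\theta=0$ has measure zero, a contradiction. Hence, on the dense open set where $\partial_x\Psi_k(0,x)$ has rank $\rho$, its range contains that of $\partial_\theta\Psi_k(0,x)$. By Baire's theorem, a dense set of $x$ has this property for all $k$.

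Fix such an $x$, with trajectory $X(t)$, and fix $\delta\in W$. The variational equation is
$$\dot\xi=A(t)\xi+B(X(t))\,w(t),\qquad w(t)=\delta(U(t)),\tag{A.2}$$
where $A(t)$ is the Jacobian of $D$. The values $\xi(0)$ for which the observed part of $\xi$ has vanishing derivatives through order $k$ form a non-empty affine space. These spaces decrease with $k$, so they have a common point. By analyticity, Equation (A.2) has a solution whose observed part is identically zero.

*Step 2: the concealed signals span at most $h$ dimensions.* This is the zero dynamics argument of control theory [12]. Take $Y_i$ as in (A1), and the least $j$ with $\kappa=BD^jY_i\not\equiv0$. Restrict to those $x$ with $\kappa(x)\ne0$, which still form a dense set. The functions $\eta_l=\nabla(D^lY_i)(X(t))\cdot\xi(t)$ satisfy
$$\dot\eta_l=\eta_{l+1}+(BD^lY_i)\,w.$$
Since $\eta_0=0$, we obtain $\eta_1=\dots=\eta_j=0$ and $w=-\eta_{j+1}/\kappa$. Substituting this into Equation (A.2) gives a homogeneous linear ODE for $\xi$ that does not involve $\delta$. Thus $w$ depends linearly on $\xi(0)$, which has only $h$ free components.

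Let $\boldsymbol\delta$ be a row vector listing a basis of $W$. We have shown that the rows $\boldsymbol\delta,D\boldsymbol\delta,\dots,D^h\boldsymbol\delta$ have rank at most $h$ on a dense set, and hence everywhere. Some $D^r\boldsymbol\delta$ with $r\le h$ is therefore a combination of the earlier rows, with quotients of analytic functions as coefficients. Applying $D^{h-r}$ gives
$$D^h\boldsymbol\delta+\sum_{j<h}a_jD^j\boldsymbol\delta=0,$$
with the $a_j$ analytic on a dense open set.

*Step 3: local coordinates.* By (A2), $v\not\equiv0$. Choose a state $x_0$ in that open set at which, say, $\dot U_1\ne0$. For $x$ near $x_0$, let $\zeta(x)$ be the value of $Z$ where the trajectory through $x$ meets the hyperplane $U_1=U_1(x_0)$. Then $(u,\zeta)$ are local coordinates and $D\zeta=0$. So $D$ becomes a family of vector fields $V_\zeta$ in the variables $u$, and Equation (A.1) holds on a product of small boxes.

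At each $u$, the $V_\zeta(u)$ are the vectors $v(u,z)$ for an open set of $z$. By analyticity, they span the same space as all the $v(u,z)$. Passing to a smaller open set of $u$, we may assume that all the bracket distributions have constant rank. The largest is involutive, so it has analytic leaves, of dimension $d'$ say. Under (S), the $V_\zeta$ already span $\mathbb R^d$.

*Step 4: restriction to a leaf loses nothing.* Let $\mathcal M$ be the field of quotients of analytic functions on $\Omega$, and put $T_z=v(\cdot,z)\cdot\nabla_u$. Let $E\subseteq\mathcal M^{\dim W}$ be spanned over $\mathcal M$ by $\boldsymbol\delta$ and all the rows $T_{z_1}\cdots T_{z_l}\boldsymbol\delta$. Each $T_z$ preserves $E$.

Applying $T_z$ to a row of the reduced echelon basis of $E$ gives an element of $E$ that vanishes in every pivot column, and is therefore zero. By (A2), this basis has constant entries. The entries of $\boldsymbol\delta\in E$ satisfy no linear relation over $\mathbb R$, so $E=\mathcal M^{\dim W}$.

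It follows that some $\dim W$ of the spanning rows are independent on a dense open set of $u$. Choose such a point in the region from Step 3. The $T_z$ are tangent to the leaf through it, so no non-zero element of $W$ vanishes on the germ of that leaf. Restricting to the leaf proves the lemma. ∎

It remains to bound $\dim W$. The quantities $\binom{dh}{d}$ and $K(h,d)$ are non-decreasing in $d$. Also, fixing the middle entry $a_3=h-j$ gives
$$K(h,5)=\sum_{j=1}^h\Big(\frac{j(2h+1-j)}2\Big)^2=\frac{h(h+1)(2h+1)(2h^2+2h+1)}{30}.$$
Hence
$$K^*(h)-K(h,5)=\frac{(h-1)h(h+1)(h+2)(2h+1)}{120},$$
which is non-negative, and positive for $h\ge2$. All the claimed bounds are thus monotone in $d$, and from now on we write $d$ for $d'$.

### A.2 Proof of Proposition 3.1

We follow the order of vanishing along a chain of curves. This idea is used by Nadel [13] for Fano varieties, and a related argument appears in [5].

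Let $\phi_t$ be the flow of some $V_\zeta$. Solving Equation (A.1) along it gives
$$\delta(\phi_t(u))=\sum_{j<h}c_j(t,u)\,(V_\zeta^j\delta)(u),$$
with analytic $c_j$. Since $\phi_t$ is a local diffeomorphism, the order of vanishing of $\delta$ drops by at most $h-1$ in passing from a point to its image.

The points reached from $0$ by $d$ successive flows contain an open set, by Krener's argument [14]. Indeed, suppose that $j<d$ flows sweep out a $j$-dimensional submanifold. Some $V_\zeta$ is not everywhere tangent to it, as otherwise all brackets would be. The flow of this field adds a dimension.

Thus, if $\delta\in W$ vanishes at $0$ to order greater than $d(h-1)$, it vanishes on an open set and is zero. So $W$ embeds in the space of polynomials of degree at most $d(h-1)$, which has dimension $\binom{dh}{d}$. ∎

### A.3 Proof of Proposition 3.2

We first record an observation. Suppose that an analytic map $w$ on a box has image spanning $\mathbb R^r$. A box is analytically diffeomorphic to a Euclidean space, so interpolation gives an analytic arc through $r$ points whose images form a basis. Along this arc the components of $w$ are linearly independent, so their Wronskian is non-zero somewhere, say at $s=0$. Then
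$$w(s)=e_0+se_1+\dots+s^{r-1}e_{r-1}+O(s^r)\tag{A.3}$$
for a basis $e_0,\dots,e_{r-1}$.

**Lemma A.2.** *Let $W$ be a finite-dimensional space of analytic germs at $0\in\mathbb R^d$. Let $w$ be an analytic map on a box whose image spans $\mathbb R^d$. Suppose that, for each $\lambda$ in the box, $W$ is annihilated by an analytic linear differential operator of order at most $h$ whose part of order $h$ at $0$ is $(w(\lambda)\cdot\nabla)^h$. Then $\dim W\le K(h,d)$.*

*Proof.* The lowest-degree Taylor parts of the elements of $W$ span a space $W_0$ of polynomials with $\dim W_0=\dim W$. Comparing lowest-degree terms shows that every $(w(\lambda)\cdot\nabla)^h$ annihilates $W_0$.

Choose an arc as in Equation (A.3). Let the commuting variable $\xi_i$ stand for differentiation along $e_{i-1}$, and give it weight $i-1$. Then $W_0$ is annihilated by the ideal $I\subset\mathbb R[\xi]$ generated by the coefficients $Q_k$ in
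$$\big(\xi_1+s\xi_2+\dots+s^{d-1}\xi_d+O(s^d)\big)^h=\sum_kQ_ks^k.$$
For $0\le k\le h(d-1)$, the polynomial $Q_k$ contains every monomial of degree $h$ and weight $k$, with positive coefficient. The remainder $O(s^d)$ contributes only monomials of smaller weight.

Order monomials $\xi^a$ first by degree and then by weight. Break ties in favour of the *smaller* value of $\sum_ii^2a_i$, and then lexicographically. This is a monomial order. If two indices in a monomial differ by at least two, moving each one step towards the other preserves the weight and lowers $\sum_ii^2a_i$. The leading monomial of $Q_k$ is therefore the unique monomial of degree $h$ and weight $k$ whose indices differ by at most one.

Consequently, all the $\xi_i^h$ and $\xi_i^a\xi_{i+1}^{h-a}$ are leading monomials of $I$. Exactly $K(h,d)$ monomials are divisible by none of them, so $\dim\mathbb R[\xi]/I\le K(h,d)$. The pairing $(Q,\delta)\mapsto(Q\delta)(0)$ embeds $W_0$ in the dual of this quotient. ∎

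Proposition 3.2 follows from Lemmas A.1 and A.2, with $w(\zeta)=V_\zeta(0)$. ∎

### A.4 Proof of Proposition 3.3

We use nilpotent approximation in the following form [15]. Let $E_1,\dots,E_r$ be a frame for a bracket-generating distribution near $0\in\mathbb R^d$, all of whose bracket distributions have constant rank. After a polynomial change of coordinates, there are positive integer weights for which $E_i$ is a homogeneous field $\hat E_i$ of weighted degree $-1$ plus terms of higher degree. The $\hat E_i$ generate a graded Lie algebra $\mathfrak n=\mathfrak n_1\oplus\mathfrak n_2\oplus\cdots$ of dimension $d$ and form a basis of $\mathfrak n_1$. This is the algebra of left-invariant fields for a polynomial nilpotent group structure $\mathcal N$ on $\mathbb R^d$.

Apply this to the distribution spanned by the $V_\zeta$. The parts of weighted degree $-1$ of the $V_\zeta$ depend analytically on $\zeta$ and span $\mathfrak n_1$. Among them, choose an arc $v(s)$ of the form (A.3), and define
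$$\hat W=\{\delta\text{ polynomial on }\mathcal N:\ v(s)^h\delta=0\text{ for all }s\}.$$
By Equation (A.1), the part of lowest weighted degree of each element of $W$ lies in $\hat W$. Hence $\dim W\le\dim\hat W$. The space $\hat W$ is invariant under left translations, and it is finite-dimensional by Section A.2.

The next lemma produces further curves along which $\hat W$ has degree less than $h$. It is motivated by Hwang and Mok's use of deformations of rational curves to study brackets [16]. Here the deformations come from a Birkhoff-type factorisation.

**Lemma A.3.** *If $\mathfrak n$ is spanned by $\mathfrak n_1$ and the vectors $(\operatorname{ad}v(s))^jv'(s)$, over all $s$ and $j\ge1$, then $\dim\hat W\le K(h,d)$.*

*Proof.* For $\lambda=(s,\sigma_1,\dots,\sigma_d)$ and large $t$, put
$$g(t)=\exp\big(t\,v(s+\sigma_1t^{-1}+\dots+\sigma_dt^{-d})\big).$$
For $\delta\in\hat W$ and any $v$ on the arc, $\delta(\exp tv)=\sum_{j<h}t^j(v^j\delta)(0)/j!$. Hence $\delta(g(t))=O(t^{h-1})$ as $t\to\infty$.

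There is a unique factorisation $g=g_-g_+$ in which $\log g_+$ is polynomial in $t$ and $\log g_-$ contains only negative powers of $t$. Indeed, the $\mathfrak n_k$-component of $\log(g_-g_+)$ is the sum of those of $\log g_-$ and $\log g_+$, plus a polynomial in the earlier components. We can therefore solve for $k=1,2,\dots$ in turn, each time splitting a Laurent series into its negative and polynomial parts. This also shows that $g_+$ has bounded degree and that its coefficients are analytic in $\lambda$.

Let $\delta_i$ be a basis of $\hat W$. Left invariance gives $\delta(xy)=\sum_ic_i(x)\delta_i(y)$ with polynomial $c_i$. Take $y=g(t)$ and $x=g_-(t)^{-1}$, which tends to the identity. We find that the polynomial $\delta(g_+(t))$ is $O(t^{h-1})$, so it has degree less than $h$. The same holds for every left translate of $\delta$. Thus the operator
$$\delta\longmapsto\Big(x\mapsto\frac{\mathrm d^h}{\mathrm dt^h}\Big|_{t=0}\delta\big(x\,g_+(0)^{-1}g_+(t)\big)\Big)$$
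annihilates $\hat W$. Its part of order $h$ at the identity is $(w(\lambda)\cdot\nabla)^h$, where $w(\lambda)=(g_+^{-1}\dot g_+)(0)\in\mathfrak n$.

It remains to show that the image of $w$ spans $\mathfrak n$. At $\sigma=0$, the factor $g_-$ is the identity, $g_+=\exp(tv(s))$, and $w=v(s)$. Let $\partial$ denote differentiation in $\sigma_j$ at $\sigma=0$. The formula for the derivative of the exponential gives
$$\partial g_-+(\partial g_+)g_+^{-1}=(\partial g)g^{-1}=\sum_{k\ge0}\frac{t^{k+1-j}}{(k+1)!}(\operatorname{ad}v)^kv'.$$
So $\eta=(\partial g_+)g_+^{-1}$ is the polynomial part of this sum. Since $\partial(g_+^{-1}\dot g_+)=\operatorname{Ad}(g_+^{-1})\dot\eta$, we obtain
$$\partial w=\dot\eta(0)=\frac{(\operatorname{ad}v)^jv'}{(j+1)!}.$$
By hypothesis, the image of $w$ spans $\mathfrak n$, and Lemma A.2 applies. ∎

Now let $d\le5$ and $r=\dim\mathfrak n_1$. If $r=d$, Lemma A.3 applies at once. Otherwise $2\le r<d$, and there are three cases.

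*Case 1: $r\le3$.* By Equation (A.3), $v\wedge v'$ and its first two derivatives at $0$ span $\Lambda^2\mathfrak n_1$. Hence the brackets $[v,v']$ span $\mathfrak n_2$. The possible lists of layer dimensions are
$$(2,1),\quad(2,1,1),\quad(2,1,2),\quad(2,1,1,1),\quad(3,1),\quad(3,2),\quad(3,1,1).$$
In each list, every layer other than the first and last is one-dimensional. Suppose that $\mathfrak n_k=\mathbb Rc$ and $(\operatorname{ad}v)^{k-1}v'=\varphi(s)c$ with $\varphi\not\equiv0$. Then the vectors $(\operatorname{ad}v)^kv'=\varphi(s)[v(s),c]$ span $[\mathfrak n_1,c]=\mathfrak n_{k+1}$. By induction, Lemma A.3 applies. This completes the proof for $d\le4$.

*Case 2: $r=4$, $d=5$, and $[v,v']\not\equiv0$.* Here $\mathfrak n_2$ is one-dimensional, so Lemma A.3 applies again.

*Case 3: $r=4$, $d=5$, and $[v,v']\equiv0$.* Write $[a,b]=\omega(a,b)c$ for $a,b\in\mathfrak n_1$, where $\omega\ne0$. If $\omega$ had rank two, then $\omega(v,v')$ would be the Wronskian of two linearly independent analytic functions, which cannot vanish identically. So $\omega$ is non-degenerate.

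Put $\omega_{ij}=\omega(e_i,e_j)$, using the basis in Equation (A.3). Then
$$0=\omega(v,v')=\omega_{01}+2\omega_{02}s+(3\omega_{03}+\omega_{12})s^2+O(s^3).$$
Thus $\omega_{01}=\omega_{02}=0$, and non-degeneracy forces $\omega_{03}\ne0$. After rescaling $c$, we have $\omega_{03}=1$ and $\omega_{12}=-3$.

Now pass to the basis $\varepsilon^ie_i$, $\varepsilon^3c$. The structure constants become $\varepsilon^{i+j-3}\omega_{ij}$, which tend to those of Equation (4.5) as $\varepsilon\to0$. The coordinates of $v(\varepsilon s)$ tend to $(1,s,s^2,s^3)$.

In exponential coordinates for this basis, $\hat W$ is a space of polynomials whose dimension and maximal degree do not depend on $\varepsilon$. By compactness of the Grassmannian, these spaces have a limit point of the same dimension. It is annihilated by the limiting operators, which are the operators $v(s)^h$ of Section 4.2. Proposition 4.2 therefore gives $\dim\hat W\le K^*(h)$. ∎

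## References

[1] T. E. Loman, A. P. Browning and R. E. Baker. Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289, 2026.

[2] T. E. Loman, A. P. Browning and R. E. Baker. Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018, 2026.

[3] R. Bellman and K. J. Åström. On structural identifiability. *Math. Biosci.* 7, 1970.

[4] C. Rackauckas et al. Universal differential equations for scientific machine learning. arXiv:2001.04385.

[5] G. Antonelli and E. Le Donne. Polynomial and horizontally polynomial functions on Lie groups. arXiv:2011.13665.

[6] D. Grigoriev. Weak Bézout inequality for D-modules. *J. Complexity* 21, 2005.

[7] B. Feigin and E. Frenkel. Coinvariants of nilpotent subalgebras of the Virasoro algebra and partition identities. *Adv. Soviet Math.* 16, 1993.

[8] B. Feigin and S. Loktev. On finitization of the Gordon identities. arXiv:math/0006221.

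[9] A. Conca. Straightening law and powers of determinantal ideals of Hankel matrices. *Adv. Math.* 138, 1998.

[10] É. Cartan, Sur la structure des groupes simples finis et continus; F. Engel, Sur un groupe simple à quatorze paramètres. *C. R. Acad. Sci. Paris* 116, 1893.

[11] J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory.* Springer, 1972.

[12] A. Isidori. *Nonlinear Control Systems*, 3rd edition. Springer, 1995.

[13] A. M. Nadel. The boundedness of degree of Fano varieties with Picard number one. *J. Amer. Math. Soc.* 4, 1991.

[14] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[15] A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, Progr. Math. 144. Birkhäuser, 1996.

[16] J.-M. Hwang and N. Mok. Rigidity of irreducible Hermitian symmetric spaces of the compact type under Kähler deformation. *Invent. Math.* 131, 1998.
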